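# Randomly perturbed mixed-integer optimal control problems with switching costs: global optimality by shortest paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shortest path rounding minimizes switching costs near a relaxed control, but it does not solve the mixed-integer optimal control problem itself. We show that the same graphs, with arc lengths taken from the adjoint equation, yield a certified global minimizer among all discrete controls on an equidistant grid with $N$ intervals, provided that the minimizer is unique. We treat ordinary differential equations with $M$ modes, data bounded in $C^3$ and no state constraints. The costs of switching between consecutive modes are arbitrary, and no convexity is needed. Let the running costs of the modes be perturbed by a Gaussian Fourier series of amplitude $\sigma\le1$, whose Hölder exponent may be prescribed anywhere below one. Then, with probability at least $1-\gamma$, the perturbed problem is solved exactly in $\exp(c(\sigma\gamma)^{-4})N^{3M-2}\log^3N$ arithmetic and integration steps, where $c$ does not depend on the state dimension. For time-invariant linear-quadratic problems the perturbation may have any finite smoothness, at the price of a larger exponent. In the nonlinear case, a polynomial dependence on $1/\sigma$ or an extension to twice differentiable perturbations would give a randomized polynomial algorithm for MAX-CUT.

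**Keywords** Mixed-integer optimal control · Switching costs · Global optimization · Shortest paths · Smoothed analysis

**Mathematics Subject Classification** 49M25 · 90C11 · 90C26 · 90C35 · 68Q25

## 1 Introduction

The subject of this article is the global solution of

$$
\begin{aligned}
\min_v\ & F(v):=J(v)+C(v),\qquad J(v):=\int_0^1\ell(t,y(t))\,dt+\phi(y(1)),\\
\text{s.t. }& \dot y=f(y,v):=f_0(y)+\sum_{a=1}^m v_af_a(y),\qquad y(0)=y_0,\\
& v(t)\in V\ \text{ for } t\in[0,1].
\end{aligned}
\tag{MSCP}
$$

The state $y$ takes values in $\mathbb R^n$, and $V\subset\mathbb Z^m$ is a set of $M\ge2$ modes. The control is constant on each interval of an equidistant grid with $N\ge2$ intervals and mesh size $h=1/N$. The term $C$ charges switches between modes. There are $M^N$ controls, and $J$ is in general not convex.

The usual approach solves a relaxation without $C$ and rounds its solution [17,18]. Bestehorn, Hansknecht, Kirches and Manns [4] minimize $C$ over all controls whose integrated deviation from the relaxed control is at most $\theta h$. They merge partial controls that have used each mode equally often. This turns switching cost aware rounding (SCARP) into a shortest path problem in a directed acyclic graph (DAG) of size $O(N(2\theta+3)^{2M})$. Further complexity results for the rounding step are in [5]. That step does not see $J$, and it bounds the change in $J$ only by $O(\theta h)$. This can far exceed the quantity to be optimized. For $\dot y=v\in\{-1,1\}$, $y_0=0$, $J=\int y^2$ and $C=0$, the whole gap between (MSCP) and its relaxation is $h^2/3$.

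Several methods take $J$ into account. In [8], rounding is replaced by a mixed-integer quadratic program. Trust-region methods [2,13] converge to stationary points, and their subproblems in one dimension are again shortest path problems [19]. Global methods include branch-and-bound for parabolic problems [7] and semidefinite hierarchies [9], which come without polynomial runtime bounds. The bounds in [12] do not depend on the number of variables, but they concern an absolute tolerance and are not polynomial in its inverse. Dynamic programming on a state grid has a runtime whose exponent grows with $n$. Exact polynomial algorithms are known for special families of switched linear systems [21].

We ask whether the graphs of [4] can solve (MSCP) itself, exactly and with an exponent that does not depend on $n$. The problem is NP-hard, so we follow smoothed analysis [3,20] and allow a small random perturbation of the costs.

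### 1.1 Contribution

We consider nonlinear problems with data bounded in $C^3$ (Assumption 1) and time-invariant linear-quadratic problems (Assumption 2). Runtimes count arithmetic operations and integrations over one grid interval.

We give a deterministic algorithm whose output is always a global minimizer. In the nonlinear case it stops after $\exp(c\kappa^{-4})N^{3m+1}\log^3N$ operations, where $\kappa$ is a growth constant that is positive if the minimizer is unique (Theorem 12). The algorithm needs neither $\kappa$ nor a solution of the relaxation.

We then add $\sigma\int b\cdot v\,dt$ to the costs, where $b$ is a Gaussian Fourier series whose coefficients decay like $j^{-s}$. The probability that $\kappa<\tau$ is at most $c\tau/\sigma$, uniformly in $N$, $n$ and $C$. This gives our main result, Theorem 14: for a fixed amplitude and failure probability, the perturbed problem is solved exactly in polynomial time. We need $1/2<s<3/2$ in the nonlinear case, and any $s>1/2$ is allowed in the linear-quadratic case.

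Two by-products need no perturbation. For fixed $\theta$ and $\varepsilon$ and small $h$, the full objective $J+C$ can be minimized over the feasible set of SCARP up to $\varepsilon h^2$ in time linear in $N$ (Corollary 10). If $C\ge0$ and the relaxation has quadratic growth, the gap to the relaxation can be minimized up to any fixed factor above one in polynomial time (Corollary 13).

Finally, a reduction from MAX-CUT (Theorem 18) shows that three improvements are as hard as that problem in the nonlinear case: a polynomial dependence on $1/\sigma$, an extension to $s>2$, and a rounding error $h^{2+a}$ with $a>0$. The range $3/2\le s\le2$ remains open.

We use the transformation of Goh [11], which is standard for singular controls [1], and the merging of similar paths known from multi-objective approximation [16]. The central step is an exchange lemma. Up to a small error, it writes the nonlinear objective as a path length plus a function of a few additive quantities, whose number depends on neither $N$ nor $n$.

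### 1.2 Structure of the remainder

Section 2 states the assumptions and defines the growth constant. Section 3 constructs the DAG, its arc lengths and a short list of representative paths. Section 4 contains the algorithm and its analysis, first for a given instance and then under perturbation. Section 5 gives the lower bounds, and Sect. 6 concludes.

### 1.3 Notation

We write $[k]=\{1,\dots,k\}$ and $t_i=ih$. Integrals without limits are over $[0,1]$. The Euclidean norm is $|\cdot|$, the maximum norm is $|\cdot|_\infty$, and $\|\cdot\|_p$ is the $L^p$ norm in time. The letter $c$ denotes positive constants that may change from line to line. They can be computed from $V$, from the numbers $L$ and $k$ of Sect. 2.1 and, from Sect. 4.2 on, from $s$. They never depend on $N$, $n$ or $C$.

## 2 Problem classes and conditioning of (MSCP)

### 2.1 Reformulation and assumptions

Every switched system $\dot y=\tilde f_i(y)$, $i\in[M]$, has the form used in (MSCP). By partial outer convexification we may take $m=M-1$, $V=\{0,e_1,\dots,e_{M-1}\}$, $f_0=\tilde f_M$ and $f_a=\tilde f_a-\tilde f_M$, where $e_a$ are the unit vectors.

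A *relaxed control* is a measurable function with values in $\operatorname{conv}V$. A *discrete control* has values in $V$ and is constant on each $[t_i,t_{i+1})$. As in [4], the switching costs are

$$
C(v)=C_0(v(t_0))+\sum_{i=1}^{N-1}C_i(v(t_{i-1}),v(t_i)).
\tag{2.1}
$$

The functions $C_i$ are arbitrary, with values in $\mathbb R\cup\{+\infty\}$. Discrete controls with finite costs are *admissible*. We denote their set by $\mathcal V$, assume that it is not empty, and put $F^*=\min_{\mathcal V}F$. One of the following two assumptions holds throughout.

**Assumption 1** (Nonlinear problems) The function $\ell$ does not depend on $t$. The trajectories of all relaxed controls exist on $[0,1]$ and lie in an open convex set. On this set $f_0,\dots,f_m,\ell,\phi$ are of class $C^3$, and they and their derivatives up to order three are bounded by $L$ in operator norm. We put $k=1$.

A smooth dependence on time can be included by adding a clock to the state.

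**Assumption 2** (Linear-quadratic problems) We have $f(y,v)=Ay+Gv$, $\ell(t,y)=y\cdot Qy+\ell_0(t)\cdot y$ and $\phi(y)=y\cdot Q_1y+\ell_1\cdot y$, with symmetric $Q,Q_1$ and integrable $\ell_0$. An integer $k\ge1$ is chosen, and $L$ bounds the norms of

$$
Q,\quad Q_1,\quad \exp(tA)\ \ (0\le t\le1),\quad A^jG\ \ (0\le j\le k+1),\quad (A^T)^iQA^jG\ \ (i,j\ge0,\ i+j\le k).
$$

We work in the real number model, and $L$ is part of the input. An *operation* is an elementary step on real numbers, including floor, exponential and logarithm, or an integration step. The latter integrates the state equation, the adjoint equation or an explicit expression in the data over one grid interval. The dimension $n$ enters only through the price of an integration step, as it does in a simulation.

### 2.2 Distances and the growth constant

**Definition 3** For relaxed controls $v,\bar v$ let $w_0=v-\bar v$ and $w_j(t)=\int_0^tw_{j-1}$. We define

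$$
d(v,\bar v)=\max_{t\in[0,1]}|w_1(t)|_\infty,\qquad
D(v,\bar v)^2=\|w_k\|_2^2+\sum_{j=1}^k|w_j(1)|^2 .
$$

Both are norms of $v-\bar v$, and $d$ is the distance used for rounding in [4].

**Lemma 4** *The following estimates hold.*

1. *$D\le c\,d$. In particular, $D$ is bounded by a constant $D_{\max}$.*
2. *If $k=1$, then $d^3\le cD^2$.*
3. *Distinct discrete controls satisfy $D^2\ge\rho_0^2:=h^{2k+1}/((2k+1)(k!)^2)$.*

*Proof* The first claim holds because $|w_j(t)|_\infty\le d$ for $j\ge1$. For the second, some component of $w_1$ starts at zero, is $c$-Lipschitz and reaches modulus $d$. Its modulus is therefore at least $d/2$ on an interval of length $d/(2c)$. For the third, let $[t_i,t_{i+1})$ be the first interval on which the controls differ. There $|w_k(t)|\ge(t-t_i)^k/k!$, because $V\subset\mathbb Z^m$. □

**Definition 5** (Growth constant) Let $v^*$ minimize $F$ over $\mathcal V$. The *growth constant* $\kappa$ is the largest number in $[0,1]$ such that

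$$
F(v)\ge F^*+\kappa D(v,v^*)^2\quad\text{for all }v\in\mathcal V .
$$

Since $\mathcal V$ is finite, $\kappa>0$ holds exactly if the minimizer is unique.

## 3 The objective as a path length

In this section $\bar v$ is a fixed relaxed control that is constant on the grid intervals, and $\bar y$ is its trajectory. All functions $w_j$ are formed with respect to $\bar v$.

### 3.1 The directed acyclic graph

**Definition 6** (Labels) For $i\in[N]$, the *label* of a discrete control $v$ at $t_i$ consists of the last mode $v(t_{i-1})$ and the integrals

$$
\int_0^{t_i}(t_i-t)^{j-1}v(t)\,dt,\qquad j\in[k].
$$

The DAG $\mathcal G$ has a single vertex in layer $0$. For each vertex in layer $i<N$ and each next mode with finite cost $C_i$, an arc leads to the resulting label in layer $i+1$. A path from layer $0$ to layer $N$ is *complete*.

For $k=1$ this is the graph of [4], with the last mode stored in the vertex. Complete paths correspond bijectively to admissible controls. An arc determines its term in (2.1) and the functions $v,w_1,\dots,w_k$ on its interval.

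The $j$-th integral is bounded and lies in $(h^j/j)\mathbb Z^m$. Hence each layer has at most $cN^r$ vertices, where

$$
r:=mk(k+1)/2 .
$$

The admissible controls with $d(v,\bar v)\le\delta$ are the complete paths of a subgraph $\mathcal G_\delta$. For $k=1$ its layers have at most $M(2\delta/h+1)^m$ vertices.

### 3.2 Arc lengths from the adjoint equation

To a control $v$ we assign the function

$$
\mu=w_k\otimes(1,v,\bar v):[0,1]\to\mathbb R^{m(2m+1)},
$$

which lists the products of the entries of $w_k$ with those of $(1,v,\bar v)$. A tilde marks quantities that belong to a second control $\tilde v$.

**Lemma 7** (Exchange lemma) *There is a function $\lambda(t,v,w_1,\dots,w_k)$, given explicitly by the data, $\bar v$, $\bar y$ and its adjoint, such that $R(v):=J(v)-\int\lambda\,dt$ has the following property. Let $v,\tilde v$ be relaxed controls within distance $\rho$ of $\bar v$ in $D$ and within distance $\delta$ in $d$. Let $w_j(1)=\tilde w_j(1)$ for $j\in[k]$. Then*

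$$
|R(v)-R(\tilde v)|\le c\rho\,(\Delta+\delta\rho),\qquad
\Delta:=\max_{t\in[0,1]}\Big|\int_0^t(\mu-\tilde\mu)\Big| .
$$

*Under Assumption 2 the term $\delta\rho$ can be omitted. Under Assumption 1 we also have $|J(v)-J(\bar v)|\le c\,d(v,\bar v)$.*

*Proof* We repeatedly use the following consequence of integration by parts. For integrable $g$ and absolutely continuous, operator-valued $\psi$,

$$
\Big|\int_0^t\psi g\Big|\le\big(\|\psi\|_\infty+\|\dot\psi\|_1\big)\max_{t'}\Big|\int_0^{t'}g\Big| .
\tag{3.1}
$$

Let $u=v-\bar v$ and $\xi=y-\bar y$.

**Case of Assumption 1.** Write $w=w_1$ and $H(t,y,v)=\ell(y)+p(t)\cdot f(y,v)$, where

$$
-\dot p=H_y(t,\bar y,\bar v),\qquad p(1)=\nabla\phi(\bar y(1)).
$$

Along $\bar y$ we define the time-dependent maps

$$
Gw=\sum_aw_af_a(\bar y),\quad (S\xi)_a=p\cdot f_a'(\bar y)\xi,\quad A_v=f_y(\bar y,v),\quad Q_v=H_{yy}(t,\bar y,v),
$$

where $w_a$ denotes a component of $w$, and we put $B=A_vG-\dot G$.

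Call a function of $t$ *regular* if it is bounded by $c$ and $c$-Lipschitz. By Gronwall's lemma $p$ is regular, and $\bar y$ is $c$-Lipschitz. Thus $G$ and $S$ are regular. The maps $A_v$ and $Q_v$ are affine in $v$, and $\dot G$ and $\dot S$ are affine in $\bar v$, all with regular coefficients.

The Goh variable $z=\xi-Gw$ satisfies $z(0)=0$ and

$$
\dot z=f(y,v)-f(\bar y,v)-\dot Gw=A_vz+Bw+\zeta,\qquad|\zeta|\le c|\xi|^2 .
\tag{3.2}
$$

The first identity gives $|\dot z|\le c(|z|+|w|)$. By Gronwall's lemma,

$$
\|z\|_\infty+\|\dot z\|_1+\|\xi\|_2+|\xi(1)|\le c\rho,\qquad\|\xi\|_\infty\le c\,d(v,\bar v)\le c\delta .
\tag{3.3}
$$

This proves the last claim of the lemma. It also gives $\|\zeta\|_1\le c\min\{\rho^2,\delta\rho\}$.

Integrating the derivative of $p\cdot\xi$ yields

$$
\begin{aligned}
J(v)-J(\bar v)={}&\int\big[H(t,y,v)-H(t,\bar y,\bar v)-H_y(t,\bar y,\bar v)\cdot\xi\big]dt\\
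&+\phi(y(1))-\phi(\bar y(1))-p(1)\cdot\xi(1).
\end{aligned}
$$

We expand in $y$ only. With $\phi''$ evaluated at $\bar y(1)$, the bounds (3.3) give

$$
J(v)-J(\bar v)=\int\big[p\cdot Gu+u\cdot S\xi+\tfrac12Q_v[\xi,\xi]\big]dt+\tfrac12\phi''[\xi(1),\xi(1)]+O(\delta\rho^2).
$$

Now insert $\xi=Gw+z$. By (3.2),

$$
\int u\cdot Sz\,dt=w(1)\cdot S(1)z(1)-\int w\cdot\big[(\dot S+SA_v)z+SBw\big]dt+O(\delta\rho^2).
$$

We collect the integrands that do not contain $z$ in

$$
\lambda=p\cdot Gu+u\cdot SGw+\tfrac12Q_v[Gw,Gw]-w\cdot SBw .
\tag{3.4}
$$

By the affine dependence noted above, there are a regular linear map $\mathbf B(t)$ and a regular bilinear form $\mathbf P(t)$, both independent of $v$, such that

$$
Bw=\mathbf B\mu,\qquad Q_v[Gw,z]-w\cdot(\dot S+SA_v)z=\mathbf P[\mu,z].
$$

Next, (3.1) with $g=u$ and (3.3) show that

$$
\int_0^t(A_v-A_{\bar v})z=O(\delta\rho),\qquad\int(Q_v-Q_{\bar v})[z,z]=O(\delta\rho^2).
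$$

We arrive at

$$
z(t)=\int_0^t(A_{\bar v}z+\mathbf B\mu)+O(\delta\rho),
\tag{3.5}
$$

$$
\begin{aligned}
R(v)={}&J(\bar v)+\int\big(\mathbf P[\mu,z]+\tfrac12Q_{\bar v}[z,z]\big)dt\\
&+w(1)\cdot S(1)z(1)+\tfrac12\phi''[\xi(1),\xi(1)]+O(\delta\rho^2).
\end{aligned}
\tag{3.6}
$$

Subtract (3.5) for the two controls. Then (3.1) with $g=\mu-\tilde\mu$ and Gronwall's lemma give $\|z-\tilde z\|_\infty\le c(\Delta+\delta\rho)$.

Now subtract (3.6) for the two controls. By (3.1) and (3.3), the term $\int\mathbf P[\mu-\tilde\mu,z]$ is bounded by $c\rho\Delta$. All other explicit terms are bounded by $c\rho\|z-\tilde z\|_\infty$, because $\|\tilde\mu\|_1\le c\rho$ and $w(1)=\tilde w(1)$. This proves the estimate.

**Case of Assumption 2.** Let $-\dot p=A^Tp+2Q\bar y+\ell_0$ and $p(1)=2Q_1\bar y(1)+\ell_1$. Then

$$
J(v)-J(\bar v)=\int(p\cdot Gu+\xi\cdot Q\xi)\,dt+\xi(1)\cdot Q_1\xi(1).
$$

Put $x=\sum_{j=1}^kA^{j-1}Gw_j$ and $z=\xi-x$. We have $\dot z=Az+A^kGw_k$ and $z(0)=0$. Variation of constants and (3.1) give $\|z\|_\infty\le c\rho$ and $\|z-\tilde z\|_\infty\le c\Delta$.

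For a constant matrix $B$ and $j<k$,

$$
\int Bw_j\cdot z=Bw_{j+1}(1)\cdot z(1)-\int A^TBw_{j+1}\cdot z-\int Bw_{j+1}\cdot A^kGw_k .
$$

Apply this identity $k-j$ times to the $j$-th summand of $2\int Qx\cdot z$. Let $\lambda$ be the sum of all integrands that do not contain $z$. What remains is

$$
R(v)=J(\bar v)+\int(Pw_k\cdot z+z\cdot Qz)\,dt+\xi(1)\cdot Q_1\xi(1)+\sum_{j=2}^kP_jw_j(1)\cdot z(1),
$$

where $P=2\sum_j(-A^T)^{k-j}QA^{j-1}G$. By Assumption 2 the matrices $P$, $A^TP$ and $P_j$ are bounded by $c$.

Hence $\|P^T\dot z\|_1\le c\rho$, and (3.1) bounds $\int P(w_k-\tilde w_k)\cdot z$ by $c\rho\Delta$. Since the terminal values $w_j(1)$ agree, all other terms of $R(v)-R(\tilde v)$ are bounded by $c\rho\|z-\tilde z\|_\infty$. □

### 3.3 Representative paths

By Lemma 7 it suffices to find short paths with nearly prescribed integrals of $\mu$. Rounding these integrals after each arc would accumulate $N$ errors. We round along a binary tree instead, with a precision that depends on the level.

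**Lemma 8** *Let a DAG have layers $0,\dots,N$ with at most $W$ vertices each and one vertex in layer $0$. Let arcs join consecutive layers, with no parallel arcs. Let each arc carry a real length, an energy $e\in[he_-,he_+]$ with $e_->0$, and a vector $x\in\mathbb R^q$ with $|x|_\infty\le\sqrt{he}$. Extend these quantities additively to paths. Let $0<\eta\le1/8$ and $\Lambda=\log(2e_+/e_-)$.*

*In $(q/\eta)^{O(q)}NW^3\Lambda^2$ operations one can compute a list of at most $(q/\eta)^{O(q)}W\Lambda$ complete paths with the following property. For each complete path $\pi$, the list contains a path $\tilde\pi$ that has the same end vertex, is not longer than $\pi$, and satisfies*

$$
\tfrac34e(\pi)\le e(\tilde\pi)\le\tfrac43e(\pi),\qquad|x(\pi)-x(\tilde\pi)|_\infty\le3\eta\sqrt{e(\pi)} .
$$

*Proof* Let $j^*=\lceil\log_2N\rceil$. On level $j\in\{0,\dots,j^*\}$, split the grid into consecutive segments of $2^j$ intervals, the last of which may be shorter. Put $\eta_j=\eta/(j+1)^2$ for $j<j^*$ and $\eta_{j^*}=\eta$. Then $\sum_{j\ge1}\eta_j\le2\eta$.

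Consider a path that spans a segment $I$ of level $j$ and duration $|I|$. It satisfies $|I|e_-\le e\le|I|e_+$, and $|x|_\infty\le\sqrt{|I|e}$ by the Cauchy–Schwarz inequality. Round $e$ down to a number $\underline e$ of the form $|I|e_-\exp(i\eta_j)$ with integer $i\ge0$. The *class* of the path consists of its two end vertices, of $\underline e$, and of the integer vector

$$
\Big\lfloor x\big/\big(\eta_j\sqrt{|I|\underline e}\big)\Big\rfloor .
$$

There are at most $\Lambda(3/\eta_j)^{q+1}$ classes for each pair of end vertices. Within a class, energies differ by a factor of at most $\exp(\eta_j)$. Vectors differ by at most $\eta_j\sqrt{|I|e}$, where $e$ is the energy of either path.

On level $0$ we store all arcs. For a segment of level $j\ge1$, we form all concatenations of the paths stored for its one or two subsegments. From each class we keep a shortest one, represented by pointers to its parts. The list consists of the paths stored on level $j^*$, so it has the claimed size. Level $j$ has at most $3N2^{-j}$ segments. The work is therefore at most

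$$
O(q)\,NW^3\Lambda^2\sum_{j\ge0}2^{-j}\big(3(j+1)^2/\eta\big)^{2q+2}\le(q/\eta)^{O(q)}NW^3\Lambda^2 .
$$

Given $\pi_0=\pi$, obtain $\pi_j$ from $\pi_{j-1}$ by replacing its piece over each segment of level $j$ with the stored path of the same class. This path exists, because by induction the piece is a concatenation of stored paths. The length does not increase, and the energy changes by a factor of at most $\exp(\eta_j)$. Since the durations sum to one, the Cauchy–Schwarz inequality gives

$$
|x(\pi_j)-x(\pi_{j-1})|_\infty\le\eta_j\sqrt{e(\pi_{j-1})} .
$$

As $\exp(2\eta)<4/3$, the path $\tilde\pi=\pi_{j^*}$ has all the stated properties. □

**Proposition 9** *Let $\delta,\rho>0$ and $0<\eta\le1/8$. Let $W$ bound the size of the layers of $\mathcal G_\delta$, and put $E(v)=D(v,\bar v)^2+\rho^2$. In*

$$
\exp(c\eta^{-3})\,NW^3\log^2(2+\delta/\rho)
$$

*operations one can compute a list of controls in $\mathcal G_\delta$, together with their values of $F$ and $E$, such that each control $v$ in $\mathcal G_\delta$ has a representative $\tilde v$ in the list with*

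$$
F(\tilde v)\le F(v)+c(\eta+\delta)E(v),\qquad E(\tilde v)\ge\tfrac34E(v).
$$

*Under Assumption 2, $\eta+\delta$ can be replaced by $\eta$.*

*Proof* Let $K=\lceil\eta^{-2}\rceil$. The length of an arc over the interval $I$ is its term in (2.1) plus $\int_I\lambda$. Its energy and its vector are

$$
e=\int_I(|w_k|^2+\rho^2),\qquad x=\frac1c\Big(\int_{I\cap[0,i/K]}\mu\Big)_{i\in[K]} .
$$

Since $|\mu|\le c|w_k|$, Lemma 8 applies with $e_-=\rho^2$, $e_+=\rho^2+m\delta^2$ and $q\le c\eta^{-2}$. Evaluating one listed control takes $O(N)$ operations, and the runtime follows.

Let $\tilde v$ be the path that Lemma 8 assigns to $v$. The end vertices agree, so $w_j(1)=\tilde w_j(1)$ for $j\in[k]$. Hence $E(\tilde v)/E(v)\in[3/4,4/3]$.

At the points $t=i/K$ we have $|\int_0^t(\mu-\tilde\mu)|\le c\eta\sqrt{E(v)}$. Between consecutive points this integral changes by at most $cK^{-1/2}\sqrt{E(v)}$. Thus $\Delta\le c\eta\sqrt{E(v)}$. Since $F$ is the path length plus $R$, Lemma 7 with radius $\sqrt{4E(v)/3}$ proves the claim. □

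The choice $\delta=\rho=\theta h$ gives a rounding algorithm for the full objective.

**Corollary 10** *Let Assumption 1 hold, let $0<\eta\le1/8$, and let $\theta>0$ be such that some admissible control satisfies $d(v,\bar v)\le\theta h$. Among these controls, $J+C$ can be minimized up to the additive error $c(\eta+\theta h)(\theta h)^2$ in $\exp(c\eta^{-3})(2\theta+1)^{3m}N$ operations.*

For $V=\{e_1,\dots,e_M\}$ and finite costs, these controls form the feasible set of SCARP.

## 4 Runtime estimates for the global solution

### 4.1 Runtime in terms of the growth constant

Proposition 9 nearly preserves the distance from $\bar v$. This allows us to use one list both to improve a control and to prove that it is optimal.

**Proposition 11** (Test sets) *Let $\bar v\in\mathcal V$ and $0<\varepsilon\le1$. In $\exp(c\varepsilon^{-4})N^{3r+1}\log^2N$ operations one can compute a set $\mathcal T\subset\mathcal V$ containing $\bar v$, together with the values of $F$ and $D(\cdot,\bar v)$ on it, such that for every $v\in\mathcal V$ there is $\tilde v\in\mathcal T$ with*

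$$
F(\tilde v)\le F(v)+\varepsilon D(v,\bar v)^2,\qquad D(\tilde v,\bar v)\ge\tfrac12D(v,\bar v).
\tag{4.1}
$$

*Proof* Apply Proposition 9 with $\rho=\rho_0$ and $\eta=\varepsilon/c_1$, where $c_1$ is a large constant. Under Assumption 1 take $\delta=\eta$. Under Assumption 2 take a constant $\delta$ so large that $\mathcal G_\delta=\mathcal G$. Add $\bar v$ to the list as its own representative.

Let $v\ne\bar v$ lie in $\mathcal G_\delta$. By Lemma 4 we have $\rho_0\le D(v,\bar v)$. Hence $E(v)\le2D(v,\bar v)^2$ and

$$
D(\tilde v,\bar v)^2\ge\tfrac34E(v)-\rho_0^2\ge\tfrac12D(v,\bar v)^2 .
$$

So (4.1) holds if $c_1$ is large enough. This finishes the proof under Assumption 2.

Under Assumption 1 it remains to represent the controls with $d(v,\bar v)>\delta$. They satisfy $D(v,\bar v)^2\ge\varepsilon^3/c$ by Lemma 4. Let $K=\lceil c_2\varepsilon^{-4}\rceil$, and assign to each control the sequence

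$$
\Big(\Big\lfloor K\int_0^{i/K}v\Big\rfloor\Big)_{i=0}^K .
$$

Consecutive entries differ by at most $c$, so there are at most $c^K$ candidates for this sequence. The admissible controls with a given sequence are the complete paths of a subgraph of $\mathcal G$. Whenever such a path exists, we add one that is shortest with respect to $C$. This takes $c^KN^{r+1}$ operations.

Let $\tilde v$ be the added control with the same sequence as $v$. Then $C(\tilde v)\le C(v)$ and $d(v,\tilde v)\le c/K$. Lemmas 4 and 7 give

$$
F(\tilde v)\le F(v)+c/K,\qquad D(\tilde v,\bar v)\ge D(v,\bar v)-c/K .
$$

For large $c_2$ this implies (4.1). □

**Algorithm 4.1** Global solution of (MSCP)

1. Let $\bar v$ be any complete path in $\mathcal G$.
2. **For** $\varepsilon=1/4,1/8,1/16,\dots$ repeat the following $\lceil\log_2(D_{\max}/\rho_0)\rceil+2$ times:
   - (a) Compute the set $\mathcal T$ of Proposition 11 for $\bar v$ and $\varepsilon$.
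   - (b) **If** $F(\tilde v)\ge F(\bar v)+4\varepsilon D(\tilde v,\bar v)^2$ for all $\tilde v\in\mathcal T$, **return** $\bar v$.
   - (c) Replace $\bar v$ by a minimizer of $F$ over $\mathcal T$.

**Theorem 12** *Let Assumption 1 or 2 hold. Any control returned by Algorithm 4.1 is a global minimizer of (MSCP). If $\kappa>0$, the algorithm stops after at most*

$$
\exp(c\kappa^{-4})\,N^{3r+1}\log^3N
$$

*operations.*

*Proof* Suppose that the test in (b) succeeds. For each $v\in\mathcal V$, (4.1) gives

$$
F(v)\ge F(\tilde v)-\varepsilon D(v,\bar v)^2\ge F(\bar v)+4\varepsilon D(\tilde v,\bar v)^2-\varepsilon D(v,\bar v)^2\ge F(\bar v).
$$

This proves the first claim.

Let $v^+$ be the control chosen in (c). Applying (4.1) to $v^*$ gives

$$
F(v^+)-F^*\le\varepsilon D(\bar v,v^*)^2 .
\tag{4.2}
$$

Consider the first $\varepsilon$ with $4\varepsilon\le\kappa$. It satisfies $\varepsilon>\kappa/8$. By (4.2) and Definition 5 we have $D(v^+,v^*)\le\frac12D(\bar v,v^*)$. After $\lceil\log_2(D_{\max}/\rho_0)\rceil+1$ repetitions the distance is below $\rho_0$, so $\bar v=v^*$ by Lemma 4. The next test succeeds because $4\varepsilon\le\kappa$.

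Each $\varepsilon$ is used $O(\log N)$ times. Summing the bounds of Proposition 11 gives the runtime. □

If $\kappa$ is small or zero, the updates in (c) still give a guarantee under a growth condition on the relaxation. Conditions of this form are familiar from singular control [1].

**Corollary 13** *Let Assumption 1 or 2 hold and let $C\ge0$. Let $v^\circ$ minimize $J$ over the relaxed controls, and suppose that $J(v)\ge J(v^\circ)+\kappa_0D(v,v^\circ)^2$ on $\mathcal V$ for some $\kappa_0\in(0,1]$. Let $\tau\in(0,1]$. From any admissible start, $O(\log N)$ repetitions of (a) and (c) with $\varepsilon=\kappa_0\tau/16$ yield*

$$
F(\bar v)-J(v^\circ)\le(1+\tau)\big(F^*-J(v^\circ)\big).
$$

*Proof* Let $\Gamma=F^*-J(v^\circ)$ and $e=F(\bar v)-F^*$. The error $e$ never increases. As long as $e>\tau\Gamma$, we have $\bar v\ne v^*$, and the triangle inequality gives

$$
\varepsilon\rho_0^2\le\varepsilon D(\bar v,v^*)^2\le\frac{2\varepsilon}{\kappa_0}(e+2\Gamma)\le\frac38e .
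$$

By (4.2), the next error is then at most $3e/8$. The same chain shows that $e\ge\varepsilon\rho_0^2$ during this phase. After the first repetition $e\le\varepsilon D_{\max}^2$, so the phase ends after $O(\log N)$ repetitions. □

### 4.2 Runtime under random perturbations

Let $s>1/2$, and let $g_j,g_j'$ be independent standard normal vectors in $\mathbb R^m$. Define the stationary process

$$
b(t)=\sum_{j\ge0}(1+j)^{-s}\big(g_j\cos\pi jt+g_j'\sin\pi jt\big).
$$

Its paths lie in every Hölder space of order less than $s-1/2$. For $s=1$ they are as regular as Brownian motion. The *perturbed problem* is (MSCP) with $C$ replaced by

$$
C(v)+\sigma\int b\cdot v\,dt,\qquad0<\sigma\le1 .
\tag{4.3}
$$

These costs again have the form (2.1). The largest change of an objective value has expectation at most $c\sigma$, for every $N$. The unperturbed instance is arbitrary, but it is fixed before $b$ is drawn.

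**Theorem 14** (Exact solution of the perturbed problem) *Let Assumption 1 or 2 hold, and let $1/2<s<2k-1/2$. The growth constant of the perturbed problem satisfies*

$$
\mathbb P(\kappa<\tau)\le c\tau/\sigma\quad\text{for }0<\tau\le1 .
$$

*Consequently, for $0<\gamma<1$, Algorithm 4.1 returns the global minimizer of the perturbed problem within*

$$
\exp\big(c(\sigma\gamma)^{-4}\big)\,N^{3r+1}\log^3N
$$

*operations with probability at least $1-\gamma$. The constant $c$ depends only on $L$, $V$, $k$ and $s$.*

Under Assumption 1 the condition reads $s<3/2$, and $r=m$. Under Assumption 2 every $s>1/2$ is covered by a suitable $k$.

**Outline of the proof of Theorem 14**

We first bound the probability that a Gaussian perturbation creates growth in a prescribed quadratic form. We then find a form in the Fourier coefficients that dominates $D^2$.

Isolation lemmas [3,14] separate the best solution from the second best by a margin that shrinks with $N$. Here we need growth on all scales with a constant independent of $N$. We use the contact set argument known from the Alexandrov–Bakelman–Pucci estimate. Near-minimizers of Gaussian processes are studied in [6,15], and we claim no priority for the case of the next lemma in which $T$ is a multiple of the identity.

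**Lemma 15** *Let $F$ be a real function on a finite set $\mathcal V$, and let $x_v\in\ell^2$, $v\in\mathcal V$, be distinct. Let $T$ be a nonnegative diagonal operator with $Tx_v\in\ell^2$ for all $v$. Let $g$ be a sequence of independent standard normal variables, and put $F_g(v)=F(v)+\langle g,x_v\rangle$. With probability at least*

$$
\exp\Big(-2\,\mathbb E\max_v\langle g,Tx_v\rangle-2\max_v|Tx_v|^2\Big)
$$

*there is $u\in\mathcal V$ such that*

$$
F_g(v)>F_g(u)+\langle T(x_v-x_u),x_v-x_u\rangle\quad\text{for all }v\ne u .
\tag{4.4}
$$

*Proof* Let $\mathcal E_u$ be the event (4.4). These events are disjoint because $T\ge0$. Let $\mathcal C_u$ be the event that $u$ is the unique minimizer of $F_g(v)-\langle Tx_v,x_v\rangle$. The $x_v$ are distinct, so the events $\mathcal C_u$ partition the sample space up to a null set. We have

$$
F_g(v)-\langle T(x_v-x_u),x_v-x_u\rangle=F_{g+2Tx_u}(v)-\langle Tx_v,x_v\rangle-\langle Tx_u,x_u\rangle .
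$$

Hence $g\in\mathcal E_u$ if and only if $g+2Tx_u\in\mathcal C_u$. The Cameron–Martin formula gives

$$
\begin{aligned}
\sum_u\mathbb P(\mathcal E_u)&=\sum_u\mathbb E\Big[\mathbf 1_{\mathcal C_u}\exp\big(2\langle g,Tx_u\rangle-2|Tx_u|^2\big)\Big]\\
&\ge\mathbb E\exp\Big(2\min_v\langle g,Tx_v\rangle-2\max_v|Tx_v|^2\Big).
\end{aligned}
$$

Jensen's inequality and the symmetry of $g$ finish the proof. □

For $u\in L^2((0,1),\mathbb R^m)$ let $\hat u_j=(\int u\cos\pi jt\,dt,\int u\sin\pi jt\,dt)\in\mathbb R^{2m}$. Parseval's identity for the extension of $u$ by zero to $(0,2)$ shows that these coefficients determine $u$, and that $\sum_j|\hat u_j|^2\le2\|u\|_2^2$.

**Lemma 16** *There is a constant $c_3$ such that, for relaxed controls $v,\bar v$ and $u=v-\bar v$,*

$$
D(v,\bar v)^2\le c_3\sum_{j\ge0}(1+j)^{-2k}|\hat u_j|^2 .
$$

*Proof* Define

$$
\varphi(t)=\int_t^1\frac{(t'-t)^{k-1}}{(k-1)!}w_k(t')\,dt'+\sum_{j=1}^k\frac{(1-t)^{j-1}}{(j-1)!}w_j(1).
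$$

Fubini's theorem gives $\int\varphi\cdot u=D^2$, and we have $\|\varphi\|_{H^k(0,1)}\le cD$. Extend $\varphi$ to a $2$-periodic function whose $H^k$ norm over a period is at most $cD$. Inserting its Fourier series and using the Cauchy–Schwarz inequality yields

$$
D^2\le cD\Big(\sum_j(1+j)^{-2k}|\hat u_j|^2\Big)^{1/2}.\qquad\square
$$

*Proof of Theorem 14* Let $g$ list all entries of the $g_j$ and $g_j'$. The perturbation in (4.3) equals $\langle g,x_v\rangle$ with

$$
x_v=\big(\sigma(1+j)^{-s}\hat v_j\big)_{j\ge0},
$$

and these vectors are distinct. Let $T$ multiply the $j$-th block by $c_3\tau\sigma^{-2}(1+j)^{2s-2k}$. By Lemma 16, the quadratic term in (4.4) is at least $\tau D(v,u)^2$. Thus (4.4) implies $\kappa\ge\tau$.

We have

$$
Tx_v=c_3\frac\tau\sigma\big((1+j)^{s-2k}\hat v_j\big)_{j\ge0},\qquad\sum_j|\hat v_j|^2\le c .
$$

Hence $|Tx_v|\le c\tau/\sigma$. By the Cauchy–Schwarz and Jensen inequalities,

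$$
\mathbb E\max_v\langle g,Tx_v\rangle\le c\,\frac\tau\sigma\Big(\sum_{j\ge0}(1+j)^{2s-4k}\Big)^{1/2}.
$$

The series converges because $s<2k-1/2$. Lemma 15 now gives $\mathbb P(\kappa<\tau)\le c(\tau/\sigma+\tau^2/\sigma^2)$. This proves the first claim for $\tau\le\sigma$. For $\tau>\sigma$ it is trivial once $c\ge1$. The runtime follows from Theorem 12 with $\tau=\sigma\gamma/c$. □

**Remark 17**

1. The algorithm does not use $\sigma$, $\gamma$ or the law of $b$. Randomness affects only its runtime. Theorem 14 is a tail bound and does not assert polynomial expected runtime.
2. The perturbation may vanish as the grid is refined. For $\sigma=\gamma=(\log N)^{-1/9}$ the bound is $N^{3r+1+o(1)}$.
3. Minimum dwell times, bounds on the number of switches and other constraints that a deterministic finite automaton checks can be included. Its state is added to the label, and rejecting end vertices are deleted. The proofs are unchanged, and the runtime is multiplied by at most the cube of the number of states.

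## 5 Lower bounds

**Theorem 18** *There are absolute constants $L,c_0>0$ with the following property. Given a simple graph with $\nu\ge2$ vertices and a multiple $N$ of $16\nu$, one can construct in time polynomial in $N$ an instance of (MSCP) that satisfies Assumption 1 with $m=2$, $M=4$ and $n\le\nu^2+3$. Its admissible controls correspond to the vertex subsets of the graph, and any two of them satisfy $d\le h$. Moreover:*

1. *Every admissible control with $F(v)<F^*+c_0\nu^{-10}h^2$ gives a maximum cut.*
2. *If $s>1/2$ and $\sigma h^{\min\{s,3\}}\le c_0\nu^{-11}h^2$, then the minimizer of the perturbed problem gives a maximum cut with probability at least $3/4$.*

*Proof* Orient the edges, and let $a_i$ be the signed incidence vector of vertex $i$. Let $\beta_0(t)=t^4(1-t)^4$ on $[0,1]$ and $\beta_0=0$ elsewhere. The function

$$
\beta(t)=\nu^{-4}\sum_{i=1}^\nu\beta_0(\nu t-i+1)\,a_i
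$$

is bounded in $C^3$ by an absolute constant, because $|a_i|\le\sqrt\nu$. Take $V=\{\pm e_1,\pm e_2\}$, zero initial values and

$$
\dot\vartheta=1,\qquad\dot x=v,\qquad\dot z=\beta(\vartheta)(x_1v_2-x_2v_1),\qquad J=-|z(1)|^2 .
$$

Assumption 1 holds on the open ball of radius $3$ with an absolute constant $L$.

Let $v^+$ repeat the eight modes

$$
e_1,\ e_2,\ -e_1,\ -e_2,\ -e_1,\ -e_2,\ e_1,\ e_2,
$$

and let $v^-$ arise from it by exchanging $e_1$ and $e_2$. The two controls differ on every grid interval. Costs of the form (2.1) with values in $\{0,+\infty\}$ can therefore admit exactly those controls that equal $v^+$ or $v^-$ on each block $I_i=[(i-1)/\nu,i/\nu)$. Let $\varsigma_i\in\{\pm1\}$ record the choice on $I_i$.

Under both patterns, $x$ returns to zero after every four intervals. On each such group in $I_i$, the function $x_1v_2-x_2v_1$ takes the values $0,\varsigma_ih,\varsigma_ih,0$. Hence

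$$
z(1)=\nu^{-4}\omega\sum_i\varsigma_ia_i
$$

with a number $\omega$ that does not depend on the control. On the middle half of a block the factor $\beta_0$ is at least $(3/16)^4$, so $\omega\ge(3/16)^4h/(4\nu)$. It follows that

$$
F=-4\nu^{-8}\omega^2\operatorname{cut}(\varsigma).
$$

Cuts of different sizes thus differ in $F$ by at least $c_4\nu^{-10}h^2$, with an absolute constant $c_4>0$. This proves the first claim.

Let $u$ equal $v^+-v^-$ on $I_i$ and zero elsewhere. On each period in $I_i$, it is $e_1-e_2$ times the Thue–Morse pattern

$$
1,\ -1,\ -1,\ 1,\ -1,\ 1,\ 1,\ -1 .
$$

The partial sums of this pattern have modulus at most one, which gives $d\le h$. The pattern also annihilates polynomials of degree at most two. So the first three iterated integrals of $u$ vanish at the end of each period, and the third is $O(h^3)$. Three integrations by parts give $\sum_j(1+j)^{-6}|\hat u_j|^2=O(h^6)$, while $\sum_j|\hat u_j|^2=O(1)$. By Hölder's inequality, $Z_i=\sigma\int b\cdot u$ has variance

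$$
\sigma^2\sum_j(1+j)^{-2s}|\hat u_j|^2=O\big(\sigma^2h^{2\min\{s,3\}}\big),
$$

with an absolute implied constant.

The perturbations of two admissible controls differ by at most $\sum_i|Z_i|$. Under the hypothesis of the second claim, this sum has expectation $O(c_0\nu^{-10}h^2)$. For small $c_0$, Markov's inequality shows that it is below $c_4\nu^{-10}h^2$ with probability at least $3/4$. In that event the minimizer gives a maximum cut. □

**Remark 19** MAX-CUT is NP-hard [10], and each integration step for the above instances can be carried out in polynomial time. Theorem 18 therefore has three consequences for the nonlinear class.

1. For fixed $a>0$, take $N>(\nu^{10}/c_0)^{1/a}$. Then it is NP-hard to reach the additive error $h^{2+a}$, even with $\theta=1$ in Corollary 10. In particular, the unperturbed problem is NP-hard.
2. Take $N=16\nu$ and $\sigma=c_0\nu^{-13}/256$. A bound in Theorem 14 that is polynomial in $1/\sigma$ would give a randomized polynomial algorithm for MAX-CUT in the same model of computation.
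3. For fixed $s>2$ and $\sigma$, the hypothesis of the second claim holds with $N$ polynomial in $\nu$. Extending Theorem 14 to such $s$ would have the same consequence.

## 6 Conclusion

The graphs introduced in [4] for rounding suffice to solve smooth mixed-integer optimal control problems without state constraints to global optimality on an equidistant grid. Arc lengths from the adjoint equation capture the local part of the objective, and a few additive quantities control the rest. The resulting algorithm certifies its output. Its runtime is governed by a growth constant that, with high probability, a small Gaussian perturbation bounds from below independently of the grid, the state dimension and the switching costs.

These are complexity results. The constants are large, and we make no claim about practical performance. For nonlinear dynamics, perturbations with $1/2<s<3/2$ lead to polynomial runtime, while those with $s>2$ leave the problem as hard as MAX-CUT. We have not decided the range in between.
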